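# Sharp Capacity of a Portfolio Underwriting AMM on Independent Markets and Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portfolio underwriting AMM of Li, Chaliasos and Xu backs rare-event claims with one reserve, which must cover the gap between the CVaRs of the payout at two tail levels $\sigma_1<\sigma_2$. On $n$ independent markets with a fixed common probability $p<\sigma_2$, they show that the maximal notional per reserve unit is $U^*=\Omega(\sqrt n)$, and they leave its growth rate open. We prove that
$$U^*=\frac{n}{c\sqrt{np(1-p)}+b}+O(n^{-1/2}),$$
with explicit $c$ and $b$, and that equal positions come within $O(n^{-1/2})$ of $U^*$. For $\sigma_2<1/2$, equal positions are exactly optimal for a positive proportion of all $n$, and they lose order $n^{-1/2}$ for another positive proportion. We also prove two-sided bounds at every book size for unequal probabilities and for independent clusters of dependent markets, provided each cluster alone has finite capacity.

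## 1 Introduction

A fully collateralized seller of long-shot claims ties up almost a dollar for each dollar of promised payout. Li, Chaliasos and Xu [10] reduce this cost with puAMM, a market maker that underwrites many markets from one reserve and tolerates a small probability of default. Its figure of merit is the utilization $U^*$, the largest notional that one reserve unit can support. Their capacity result evaluates one book, with equal positions in $n$ i.i.d. markets, and obtains $U^*\ge U_{\rm sym}=\Theta(\sqrt n)$.

Other books can do better: at $n=4$ they find one that beats $U_{\rm sym}$ by 81%. The reserve requirement is neither convex nor monotone in the positions. At $p=0.05$ and $(\sigma_1,\sigma_2)=(0.01,0.10)$, one claim needs a reserve of $0.5$, while two independent claims together need $0.25$. An upper bound must also cover books with a few very large positions, where the central limit theorem fails. They list the growth rate of $U^*$, and sharper bounds under structured dependence, as open problems. We solve the first problem, and the second for independent clusters.

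**Contributions.** *A two-sided capacity law.* For independent markets with $p_i\le\bar p<\sigma_2$, we show that $U^*$ equals $c^{-1}\big(\sum_i 1/(p_i(1-p_i))\big)^{1/2}$ up to $O(1/\min_i p_i)$, uniformly in $n$ and the $p_i$ (Corollary 1). This follows from a law for independent clusters with finite standalone capacity and otherwise arbitrary internal dependence (Theorem 1).

*Capacity up to a vanishing error.* For i.i.d. markets with fixed $p<\sigma_2$, we determine $U^*$ up to an additive $O(n^{-1/2})$. Every optimal book of notional $n$ lies within a bounded Euclidean distance of the all-ones book (Theorem 2).

*When symmetry is exactly optimal.* If also $\sigma_2<1/2$, equal positions are optimal infinitely often and suboptimal infinitely often (Theorem 3). At levels $(0.01,0.10)$ and any irrational $p\le0.02$, the asymptotic share of $n$ with $U^*=U_{\rm sym}$ lies between 34.1% and 35.5%.

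## 2 Background and Related Work

*Portfolio underwriting.* The mechanism, the ratio form of $U^*$ and the leading asymptotics of $U_{\rm sym}$ are from [10]. To our knowledge, that lower bound is the best previous result on the growth of $U^*$. The same paper attributes its small asymmetric optima to the steps of the binomial tail, and argues from examples that capacity counts independent clusters. Theorems 3 and 1 make these observations quantitative.

*Variability measures.* The reserve requirement is a signed Choquet integral [13] with a nonconcave distortion. The inter-expected-shortfall difference of Bellini et al. [2] subtracts a lower-tail average and is convex, so symmetrization would minimize it over i.i.d. books. That argument fails for a difference of two upper-tail averages. We use instead the fact, due to Lewis and Thompson [9], that independent noise can only spread the quantiles of a log-concave law. Our proof of the strict Gaussian case uses the isoperimetric profile, as in Bakry and Ledoux [1]. The books that attain our leading term are classical minimum-variance portfolios [11].

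*Normal approximation and lattice effects.* We use Goldstein's mean central limit theorem [6], Esseen's concentration inequality [4], and the standard Fourier method for Edgeworth expansions [5]. Oscillation in $n$ caused by the binomial lattice is familiar from confidence intervals [3]. Here it decides which book is optimal.

## 3 Model and Capacity Problem

Market $i\in[n]$ resolves to $X_i\in\{0,1\}$, with $p_i=\mathbb P[X_i=1]\in(0,1)$. A book $q\in\mathbb R^n_{\ge0}$ has notional $\mathbf 1^\top q$ and pays $q\cdot X$. For an integrable $Y$, write $T_Y(x)=\mathbb P[Y>x]$ and, following [12],
$$\operatorname{VaR}_\sigma(Y)=\inf\{x:T_Y(x)\le\sigma\},\qquad \operatorname{CVaR}_\sigma(Y)=\min_x\{x+\mathbb E(Y-x)_+/\sigma\}.$$
The minimum is attained at $\operatorname{VaR}_\sigma(Y)$. Fix $0<\sigma_1<\sigma_2<1$ and define the *tail gap*
$$G(Y)=\operatorname{CVaR}_{\sigma_1}(Y)-\operatorname{CVaR}_{\sigma_2}(Y),\qquad f(q)=G(q\cdot X).$$
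With reserve $K$, puAMM charges $C^*(q)=\operatorname{CVaR}_{\sigma_2}(q\cdot X)$ and accepts $q$ when $f(q)\le K$. By homogeneity, its utilization and that of the symmetric book are
$$U^*=\max_{q\ge0,\ q\ne0}\frac{\mathbf 1^\top q}{f(q)}\in[1,\infty],\qquad U_{\rm sym}=\frac{n}{f(\mathbf 1)}.$$

> **Problem 1 (Capacity problem).** Determine $U^*$ and the books that attain it.

The answer also constrains other mechanisms. As in the frontier theorem of [10], any premium $P(q)$ with $\operatorname{CVaR}_{\sigma_1}(q\cdot X)\le P(q)+K$ satisfies $f(q)\le K+P(q)-C^*(q)$. When $U^*$ is finite, this gives $\mathbf 1^\top q\le U^*\,(K+P(q)-C^*(q))$.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and independent of everything else. For $\nu=1,2$, set
$$z_\nu=\Phi^{-1}(1-\sigma_\nu),\qquad A_\nu=\varphi(z_\nu)/\sigma_\nu,\qquad c=G(Z)=A_1-A_2,\qquad r=A_2/A_1\in(0,1).$$

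## 4 Capital Efficiency Analysis

### 4.1 Independent Clusters

Partition the markets into clusters whose outcome vectors $X^{(1)},X^{(2)},\dots$ are mutually independent. Let $U_j$ be the utilization of cluster $j$ alone, and define its *precision* $H_j$ by
$$1/H_j=\min\{\operatorname{Var}(u\cdot X^{(j)}):u\ge0,\ \mathbf 1^\top u=1\}.$$
If $U_j$ is finite, so is $H_j$. Put $H=\sum_jH_j$, $H_{\max}=\max_jH_j$ and $U_{\max}=\max_jU_j$.

**Theorem 1 (Capacity law).** *Suppose the clusters are independent.*

*(a) $U^*$ is finite if and only if every $U_j$ is finite. In that case, with $C$ depending only on $\sigma_1,\sigma_2$,*
$$-C\,H_{\max}\ \le\ U^*-\sqrt H/c\ \le\ C\,H_{\max}U_{\max}.$$

*(b) If $\mathbb P[X^{(j)}\ne0]\le\bar p<\sigma_2$ for every $j$, then $U^*$ is finite and, with $C'$ depending only on $\sigma_1,\sigma_2,\bar p$,*
$$\big|U^*-\sqrt H/c\big|\le C'H_{\max}.$$

*The lower bounds are achieved by giving cluster $j$ notional $H_j$ in its minimum-variance direction.*

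*Proof (sketch).* Call a cluster large if its notional exceeds a fixed fraction of $f(q)$. Anticoncentration bounds the total notional of the large clusters. The small clusters have a nearly Gaussian payout, and independent exposure cannot reduce a Gaussian tail gap. If uneven positions make the Gaussian approximation worse, they add enough variance to pay for the extra error. The complete proof is in Appendices A.2 and A.3.

For $k$ clusters taken from a fixed finite list of laws with finite $U_j$, this gives $U^*=\sqrt H/c+O(1)=\Theta(\sqrt k)$. A cluster of identical outcomes has precision $1/(p(1-p))$, whatever its size.

**Corollary 1 (Independent markets).** *If the markets are independent and every $p_i\le\bar p<\sigma_2$, then, with $p_{\min}=\min_ip_i$,*
$$U^*=\frac1c\Big(\sum_i\frac1{p_i(1-p_i)}\Big)^{1/2}+O\Big(\frac1{p_{\min}}\Big),\qquad U^*=\Theta\Big(\Big(\sum_i\frac1{p_i}\Big)^{1/2}+\frac1{p_{\min}}\Big).$$
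*The constants depend only on $\sigma_1,\sigma_2,\bar p$.*

*Proof.* The first claim is Theorem 1(b) for singleton clusters. Since $f(e_i)\le p_i/\sigma_1$, we also have $U^*\ge\sigma_1/p_{\min}$. Together these give the second claim. ∎

The case $n=1$, $p_1\to0$ shows that the uniform error order cannot be improved.

### 4.2 The i.i.d. Benchmark

Now let the markets be i.i.d. with fixed $p\in(0,\sigma_2)$. The restriction is necessary, since $f(e_i)=0$ when $p\ge\sigma_2$. Put
$$w=p(1-p),\qquad b=(1-2p)(z_1A_1-z_2A_2)/6.$$

**Theorem 2 (Sharp i.i.d. capacity).** *For fixed $p\in(0,\sigma_2)$, as $n\to\infty$,*
$$U^*=\frac n{c\sqrt{nw}+b}+O(n^{-1/2})=\frac{\sqrt n}{c\sqrt w}-\frac b{c^2w}+O(n^{-1/2}),$$
*and $0\le U^*-U_{\rm sym}=O(n^{-1/2})$. Moreover, $\|q-\mathbf 1\|_2=O(1)$ uniformly over books with $\mathbf 1^\top q=n$ and $f(q)\le f(\mathbf 1)$.*

*Proof (sketch).* The slack terms in the proof of Theorem 1 force $\|q-\mathbf 1\|_2^2=O(\sqrt n)$. In that range an Edgeworth expansion of $f$ holds uniformly, and the cost in variance outweighs any gain in skewness (Appendix A.4).

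### 4.3 Exact Optimality of the Symmetric Book

What remains depends on how the two tail levels cut the atoms of $S=\sum_iX_i$. Define
$$k_\nu=\operatorname{VaR}_{\sigma_\nu}(S),\qquad \theta_\nu(n)=\frac{\sigma_\nu-\mathbb P[S>k_\nu]}{\mathbb P[S=k_\nu]}\in[0,1),$$
and write $\theta(n)=(\theta_1(n),\theta_2(n))$. Consider the following open subsets of $(0,1)^2$:
$$\mathcal R_0=\{\theta_1>r\theta_2,\ \ 1-\theta_1>r(1-\theta_2)\},\qquad \mathcal R_-=\Big\{\theta_1<r\min\Big(\theta_2,\tfrac{1-p}p(1-\theta_2)\Big)\Big\}.$$
Let $\mathcal R_+$ be the image of $\mathcal R_-$ under $\theta\mapsto(1,1)-\theta$.

**Theorem 3 (Symmetry and its failure).** *Let the markets be i.i.d. with fixed $0<p<\sigma_2<1/2$.*

*(a) For each compact $\mathcal K\subset\mathcal R_0$ and all large $n$ with $\theta(n)\in\mathcal K$, the symmetric direction is the unique optimum.*

*(b) For each compact $\mathcal K\subset\mathcal R_-\cup\mathcal R_+$, there is $\kappa>0$ such that $U^*-U_{\rm sym}\ge\kappa n^{-1/2}$ for all large $n$ with $\theta(n)\in\mathcal K$.*

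*(c) Each of these two conclusions holds on a set of $n$ with positive lower density. If $p$ or $z_1/z_2$ is irrational, the lower and upper densities of $\{n:U^*=U_{\rm sym}\}$ lie in $[1-r,\ 1-r+rp]$.*

*Proof (sketch).* A perturbation of $\mathbf 1$ at fixed notional spreads each atom of $S$ without moving its mean. This raises both CVaRs, by amounts asymptotically proportional to $A_\nu\Lambda(\theta_\nu)$ for a single nonnegative concave function $\Lambda$. Concavity gives (a), changing the weight of one market gives (b), and equidistribution gives (c) (Appendix A.5).

Thus the bound on $U^*-U_{\rm sym}$ in Theorem 2 has the best possible order when $\sigma_2<1/2$.

## 5 Evaluation

At $(\sigma_1,\sigma_2)=(0.01,0.10)$ we have $c\approx0.910$, $r\approx0.658$ and $b\approx0.659\,(1-2p)$. The table compares our formula with the exact symmetric values reported in [10]. The skewness term $b$ accounts for most of their distance from the Gaussian asymptote.

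| $(n,p)$ | $\sqrt n/(c\sqrt w)$ | $n/(c\sqrt{nw}+b)$ | $U_{\rm sym}$ [10] |
|---|---|---|---|
| $(100,0.02)$ | 78.5 | 52.5 | 55.34 |
| $(400,0.02)$ | 156.9 | 125.8 | 129.61 |
| $(100,0.05)$ | 50.4 | 38.8 | 39.26 |
| $(400,0.05)$ | 100.8 | 87.7 | 88.74 |

## 6 Discussion

*Constants.* We have not optimized the error constants, and Theorems 2 and 3 are asymptotic. They do not certify optimality at a particular size such as $n=100$.

*Future work.* Theorem 1 gives no useful estimate when one factor links all markets into a single cluster. Theorem 3 leaves a region of area $rp$ undecided. Both cases remain open.

## 7 Conclusion

On i.i.d. markets with fixed $p<\sigma_2$, no choice of positions lifts puAMM above square-root leverage, and equal positions miss the optimum by a vanishing amount. On many independent clusters of fixed types with finite capacity, the leading term depends on the joint law only through the total precision $H$.

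## References

1. Bakry, D., Ledoux, M.: Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math. 123 (1996)
2. Bellini, F., Fadina, T., Wang, R., Wei, Y.: Parametric measures of variability induced by risk measures. arXiv:2012.05219
3. Brown, L.D., Cai, T.T., DasGupta, A.: Confidence intervals for a binomial proportion and asymptotic expansions. Ann. Statist. 30 (2002)
4. Esseen, C.G.: On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete 9 (1968)
5. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
6. Goldstein, L.: Bounds on the constant in the mean central limit theorem. Ann. Probab. 38 (2010)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
8. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley (1974)
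9. Lewis, T., Thompson, J.W.: Dispersive distributions, and the connection between dispersivity and strong unimodality. J. Appl. Probab. 18 (1981)
10. Li, W., Chaliasos, S., Xu, J.: A portfolio underwriting AMM for tail liquidity in rare-event prediction markets. arXiv:2611.41626 (2026)
11. Markowitz, H.: Portfolio selection. J. Finance 7 (1952)
12. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk 2 (2000)
13. Wang, R., Wei, Y., Willmot, G.E.: Characterization, robustness, and aggregation of signed Choquet integrals. Math. Oper. Res. 45 (2020)

## A Omitted Proofs

The positive constants $C$ and $\kappa$ may change from line to line. Through A.3 they depend only on $\sigma_1,\sigma_2$, and $C'$ may also depend on $\bar p$. In A.4 and A.5 all constants may depend on $p$.

### A.1 Tools

The gap $G$ is positively homogeneous and unchanged by adding a constant. Integrating tails gives
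$$G(Y)=\int_{\mathbb R}h(T_Y(x))\,dx,\qquad h(t)=\min(1,t/\sigma_1)-\min(1,t/\sigma_2).\tag{1}$$
The function $h$ is $1/\sigma_1$-Lipschitz, positive on $(0,\sigma_2)$, and zero elsewhere on $[0,1]$.

Let $Y_j$ be independent, with variances $V_j$ and $s^2=\sum_jV_j>0$. Goldstein [6] shows that the $L^1$ distance between the distribution functions of $\sum_j(Y_j-\mathbb EY_j)$ and $sZ$ is at most $s^{-2}\sum_j\mathbb E|Y_j-\mathbb EY_j|^3$. Convolution does not increase this distance. So if $Y_j\in[0,N_j]$, and $W$ is bounded and independent of the $Y_j$, then (1) yields
$$\Big|G\Big(\sum_jY_j+W\Big)-G(sZ+W)\Big|\le\frac1{\sigma_1s^2}\sum_jN_jV_j.\tag{2}$$

Esseen's inequality [4] states that, for independent copies $Y_j'$, any $L>0$ and an absolute constant $C$,
$$\sup_x\mathbb P\Big[x\le\sum_jY_j\le x+L\Big]\le C\Big(\sum_j\mathbb E\min\{(Y_j-Y_j')^2/L^2,\,1\}\Big)^{-1/2}.\tag{3}$$

### A.2 Two Convolution Lemmas

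**Lemma 1 (Independent exposure).** *If $W$ and $Y$ are bounded and independent, then $G(W+Y)\ge(\sigma_2-\sigma_1)\,G(Y)$.*

*Proof.* Put $\beta=(\sigma_2-\sigma_1)/\sigma_1$ and $\psi(t)=\min(1,\beta t)$. Then $\sigma_2h(t)=\min\{\beta t,(\sigma_2-t)_+\}$. Let $x_0=\operatorname{VaR}_{\sigma_2}(W+Y)$, and choose $a\in[0,1]$ so that
$$\tau=\mathbb P[W+Y>x_0\mid W]+a\,\mathbb P[W+Y=x_0\mid W]$$
has mean $\sigma_2$. Write $t_x=T_Y(x-W)$, so that $T_{W+Y}(x)=\mathbb Et_x$. For $x\ge x_0$ we have $t_x\le\tau\le1$, and therefore
$$\sigma_2h(T_{W+Y}(x))=\min\{\beta\,\mathbb Et_x,\ \mathbb E(\tau-t_x)\}\ge\mathbb E[\psi(t_x)(\tau-t_x)_+].$$
For $x<x_0$ we have $t_x\ge\tau$, so the last expression vanishes and is again a lower bound. Integrate over $x$, shift $x$ by $W$, and apply Jensen's inequality to $\tau$:
$$\sigma_2G(W+Y)\ge\int\psi(T_Y(x))\,(\sigma_2-T_Y(x))_+\,dx.$$
The smaller of the two factors equals $\sigma_2h(T_Y(x))$. The larger is at least $\sigma_2-\sigma_1$: use the second factor if $T_Y(x)\le\sigma_1$, and the first otherwise. Now (1) gives the claim. ∎

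**Lemma 2 (Gaussian gap; cf. [9,1]).** *If $W$ is bounded and independent of $Z$, then $G(Z+W)\ge c$. The inequality is strict unless $W$ is constant.*

*Proof.* The function $I=\varphi\circ\Phi^{-1}$ satisfies $I''=-1/I$, so it is strictly concave. The tail $T(x)=\mathbb E\,\Phi(W-x)$ of $Z+W$ therefore obeys
$$-T'(x)=\mathbb E\,I(\Phi(W-x))\le I(T(x)),$$
strictly unless $W$ is constant. By (1),
$$G(Z+W)\ge\int h(T)\,\frac{-T'}{I(T)}\,dx=\int_0^1\frac{h(t)}{I(t)}\,dt,$$
with equality exactly for constant $W$. Taking $W=0$ identifies the right side as $c$. ∎

### A.3 Proof of Theorem 1

For a book $q\ne0$, let $N_j$, $Y_j$ and $V_j$ be the notional, payout and payout variance of cluster $j$. Then $0\le Y_j\le N_j$ and $V_j\ge N_j^2/H_j$. Write $Y=\sum_jY_j$ and $f=f(q)$.

*Finiteness.* Clearly $U^*\ge U_{\max}$. If $U_{\max}<\infty$, Lemma 1 gives
$$N_j\le U_j\,G(Y_j)\le U_{\max}f/(\sigma_2-\sigma_1),\tag{4}$$
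so $f>0$ and $U^*<\infty$. Under the hypothesis of (b), every nonzero book in one cluster has $T_{Y_j}(x)\in(0,\bar p]$ for small $x>0$, and hence a positive gap. Compactness of the simplex then gives $U_j<\infty$.

*Lower bound.* The book in the statement has $N_j=V_j=H_j$. By (2), $f\le c\sqrt H+H_{\max}/\sigma_1$. Hence $H/f\ge\sqrt H/c-H_{\max}/(\sigma_1c^2)$.

For the upper bounds, fix any $q\neq0$ and set $\delta=\sigma_1/32$. Call cluster $j$ *large* if $N_j>\delta f$, and *small* otherwise. Adding the bounds of the next two lemmas and dividing by $f$ completes the proof.

**Lemma 3 (Large clusters).** *The large clusters have total notional at most $CH_{\max}U_{\max}f$. Under the hypothesis of (b), it is at most $C'H_{\max}f$.*

*Proof.* The closed interval from $\operatorname{VaR}_{2\sigma_2/3}(Y)$ to $\operatorname{VaR}_{\sigma_2/3}(Y)$ has probability at least $\sigma_2/3$. In its interior $T_Y\in[\sigma_2/3,2\sigma_2/3]$, so by (1) its length is at most $Cf$. Some interval of length $f$ thus has probability at least $\kappa$, and (3) gives
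$$\sum_j\mathbb E\min\{(Y_j-Y_j')^2/f^2,\,1\}\le C.\tag{5}$$
For large $j$ the minimum is at least $\delta^2(Y_j-Y_j')^2/N_j^2$, whose mean is at least $2\delta^2/H_j$. So there are at most $CH_{\max}$ large clusters, and (4) gives the first claim.

Now assume the hypothesis of (b). Restricting the $j$th term of (5) to the event $Y_j'=0$ gives
$$\sum_j\mathbb E[Y_j^2;\,Y_j\le f]\le C'f^2,\qquad\sum_j\mathbb P[Y_j>f]\le C'.\tag{6}$$
Let $\eta=(\sigma_2-\bar p)/3$ and $x_0=\operatorname{VaR}_{\bar p+2\eta}(Y)$. Since $t\le C'h(t)$ on $[0,\sigma_2-\eta]$, (1) gives $\mathbb E(Y-x_0)_+\le C'f$. Also,
$$\mathbb P[Y-Y_j\ge x_0]\ge\mathbb P[Y\ge x_0]-\bar p\ge2\eta.$$
Let $M_j$ count the clusters $i\ne j$ with $Y_i>f$. By (6) and Markov's inequality, there is an integer $\ell\le C'$ with $\mathbb P[M_j>\ell]\le\eta$ for all $j$. The event $E_j=\{Y-Y_j\ge x_0,\ M_j\le\ell\}$ is therefore independent of $Y_j$ and has probability at least $\eta$.

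On $E_j$ we have $Y_j\le(Y-x_0)_+$. At most $\ell+1$ of the events $E_j\cap\{Y_j>f\}$ can occur together. Hence
$$\eta\sum_j\mathbb E[Y_j;\,Y_j>f]\le(\ell+1)\,\mathbb E(Y-x_0)_+\le C'f.\tag{7}$$
For large $j$,
$$\frac{N_j}{H_j}\le\frac{\mathbb EY_j^2}{N_j}\le\frac{\mathbb E[Y_j^2;\,Y_j\le f]}{\delta f}+\mathbb E[Y_j;\,Y_j>f].$$
Summing and using (6) and (7) gives the second claim. ∎

Let $N$ and $s^2$ be the total notional and variance of the small clusters, and let $W$ be the payout of the large ones. Put $\lambda=N/H$ and $R=s^2-\lambda^2H$.

**Lemma 4 (Small clusters).** *We have $R\ge0$ and $N\le(\sqrt H/c+CH_{\max})f$. If $f\le2cs$, then also $cs\le2f$ and*
$$f\ \ge\ c\lambda\sqrt H-\frac{2\lambda H_{\max}}{\sigma_1}+\frac{cR}{4s}+\big[G(sZ+W)-cs\big].\tag{8}$$

*Proof.* In this proof, reset $N_j=V_j=0$ for large $j$. Since $\sum_jN_j=\lambda H$, we have $R=\sum_jR_j$, where
$$R_j=V_j-2\lambda N_j+\lambda^2H_j\ge\big(\sqrt{V_j}-\lambda\sqrt{H_j}\big)^2.$$
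So $R\ge0$ and $N\le s\sqrt H$. This proves the bound on $N$ when $f>2cs$.

Assume $f\le2cs$. By (2), Lemma 2 and $N_j\le\delta f$, we get $cs\le f+f/32\le2f$. If $N_j>2\lambda H_j$, then $\sqrt{V_j}>2\lambda\sqrt{H_j}$, so $V_j\le4R_j$. Separating these clusters from the others gives
$$\frac1{\sigma_1s^2}\sum_jN_jV_j\le\frac{2\lambda H_{\max}}{\sigma_1}+\frac{4\delta fR}{\sigma_1s^2}\le\frac{2\lambda H_{\max}}{\sigma_1}+\frac{cR}{4s}.$$
Moreover, $s-\lambda\sqrt H=R/(s+\lambda\sqrt H)\ge R/(2s)$. These two estimates and (2) give (8).

The last two terms of (8) are nonnegative, and $\lambda\le s/\sqrt H\le2f/(c\sqrt H)$. Multiplying (8) by $\sqrt H/c$ therefore yields $N\le f\sqrt H/c+4fH_{\max}/(c^2\sigma_1)$. ∎

### A.4 Proof of Theorem 2

Let $\mathbf 1^\top q=n$ and $f(q)\le f(\mathbf 1)$. Write $q=\mathbf 1+v$ and $\rho=\|v\|_2$, so that $\sum_iv_i=0$. All estimates are uniform over such $q$, and $n$ is large.

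*Step 1: $\rho^2=O(\sqrt n)$.* Use singleton clusters, so $H=n/w$ and $H_{\max}=1/w$. By (2), $f\le f(\mathbf 1)\le c\sqrt{nw}+O(1)$. Lemma 3 gives $N=n-O(\sqrt n)$, and hence $s\ge\lambda\sqrt H=\sqrt{nw}-O(1)$. Thus $f\le2cs$, and by Lemma 4 both $s$ and $f$ are $\Theta(\sqrt n)$. Since $\lambda H_{\max}\le1$, (8) gives
$$\frac{cR}{4s}+s\,\big[G(Z+W/s)-c\big]=O(1).\tag{9}$$

Suppose some market is large. Then $W/s\in[0,C]$ and $\operatorname{Var}(W/s)\ge w\delta^2f^2/s^2\ge\kappa$. The laws with these two properties form a weakly compact set. On it, the gap of the sum with $Z$ is continuous by (1) and exceeds $c$ by Lemma 2. So the bracket in (9) is bounded away from zero, a contradiction.

Hence no market is large, $R=w\rho^2$, and (9) gives $\rho^2=O(\sqrt n)$. In particular, $\max_iq_i=O(n^{1/4})$, and both $\sum_iq_i^3$ and $\sum_iq_i^4$ are $O(n)$.

*Step 2: a Fourier estimate.* Let $\chi$ be the characteristic function of $\bar Y=q\cdot X-np$. Its variance is $s^2=w(n+\rho^2)$ and its third moment is $\mu_3=w(1-2p)\sum_iq_i^3$. Put $\chi_0(t)=e^{-s^2t^2/2}(1+\mu_3(\mathrm it)^3/6)$. We claim that
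$$\int_{\mathbb R}|\chi(t)-\chi_0(t)|\,t^{-2}\,dt=O(n^{-1/2}).\tag{10}$$

For $|t|\le n^{-2/5}$, all $q_it$ are uniformly small, so
$$\log\chi(t)=-s^2t^2/2+\mu_3(\mathrm it)^3/6+O(nt^4).$$
Hence $|\chi-\chi_0|\le Ce^{-s^2t^2/2}(nt^4+n^2t^6)$, and this range contributes $O(n^{-1/2})$. Outside it, $\chi_0$ contributes $O(e^{-\kappa n^{1/5}})$.

It remains to bound $\chi$ for $|t|>n^{-2/5}$. The set $J=\{i:|v_i|\le1/2\}$ has $|J|\ge n-4\rho^2\ge n/2$. Since $|\mathbb Ee^{\mathrm itX_i}|^2=1-4w\sin^2(t/2)$, the AM–GM inequality gives
$$|\chi(t)|\le\frac1{|J|}\sum_{i\in J}\exp\big(-2w|J|\sin^2(q_it/2)\big).$$
Here $q_i\in[1/2,3/2]$. So the right side is at most $e^{-\kappa n^{1/5}}$ for $n^{-2/5}\le|t|\le1$, and its integral over any unit interval is $O(n^{-1/2})$. Summing over the unit intervals in $|t|\ge1$, with weight $t^{-2}$, proves (10).

*Step 3: expansion of the gap.* The function $\chi_0$ is the Fourier transform of the signed density $s^{-1}\big(\varphi-\frac{\mu_3}{6s^3}\varphi'''\big)(y/s)$, which has mass one and mean zero. Integrate the identity
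$$y_+=\frac y2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos ty}{t^2}\,dt,$$
with $y$ shifted by $su$, against this density and against the law of $\bar Y$. By (10), uniformly in $u\in\mathbb R$,
$$\mathbb E(\bar Y-su)_+=s\,\mathbb E(Z-u)_++\gamma\,u\varphi(u)+O(n^{-1/2}),\qquad\gamma=\frac{\mu_3}{6s^2}=O(1).$$

The convex function $u+\mathbb E(Z-u)_+/\sigma_\nu$ has minimum $A_\nu$ at $z_\nu$, and exceeds it by at least $\kappa\min\{(u-z_\nu)^2,|u-z_\nu|\}$. Since $u\varphi(u)$ is Lipschitz, minimizing over $u$ gives
$$\operatorname{CVaR}_{\sigma_\nu}(\bar Y)=sA_\nu+\gamma z_\nu A_\nu+O(n^{-1/2}).$$
Next, $\sum_i(q_i^3-q_i^2)=\sum_i(2v_i^2+v_i^3)=O(n^{1/4}\rho^2)$, so $\gamma=(1-2p)/6+O(n^{-3/4}\rho^2)$. Therefore
$$f(q)=c\sqrt{w(n+\rho^2)}+b+O\big(n^{-1/2}+n^{-3/4}\rho^2\big).$$

The same formula applies to $\mathbf 1$, with $\rho=0$. Subtracting gives
$$0\ge f(q)-f(\mathbf 1)\ge(\kappa\rho^2-C)\,n^{-1/2}.$$
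So $\rho=O(1)$, and both $f(q)$ and $f(\mathbf 1)$ equal $c\sqrt{nw}+b+O(n^{-1/2})$. Taking $q$ optimal and dividing $n$ by these values proves the theorem. ∎

### A.5 Proof of Theorem 3

*Binomial quantiles.* The Edgeworth expansion at lattice midpoints [5, §XVI.4] states that, uniformly over integers $k$, with $y=(k+\frac12-np)/\sqrt{nw}$,
$$\mathbb P[S>k]=1-\Phi(y)+\frac{(1-2p)(y^2-1)\varphi(y)}{6\sqrt{nw}}+o(n^{-1/2}).$$
Set
$$x_\nu(n)=np+z_\nu\sqrt{nw}-\tfrac12+(1-2p)(z_\nu^2-1)/6.$$
For $k=x_\nu+O(1)$, the expansion reads $\mathbb P[S>k]=\sigma_\nu-(k-x_\nu+o(1))\,\varphi(z_\nu)/\sqrt{nw}$. Consequently $k_\nu=x_\nu+O(1)$ and, for each fixed $m$,
$$\mathbb P[S=k_\nu+m]\sim\frac{\varphi(z_\nu)}{\sqrt{nw}},\qquad\theta_\nu(n)=k_\nu-x_\nu(n)+o(1).\tag{11}$$
The expansion also gives $\max_k\mathbb P[S=k]=O(n^{-1/2})$.

*Perturbations.* Let $\sum_iv_i=0$ and $\rho=\|v\|_2$. Let $D_l$ be the sum of the first $l$ entries of a uniformly random permutation of $v$. Given $S=l$, the payout $(\mathbf 1+v)\cdot X$ has the law of $l+D_l$. We have $\mathbb ED_l=0$ and
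$$\mathbb ED_l^2=\frac{l(n-l)}{n(n-1)}\rho^2,\qquad\mathbb E(D_l-D_{l'})^2\le\frac{|l-l'|}n\rho^2,\qquad\mathbb ED_l^4\le4\rho^4.\tag{12}$$
The last bound uses [7, Theorem 4]: a convex function of a sample sum has no larger mean without replacement than with replacement.

Put $D=D_{\lfloor np\rfloor}$. Let $g_m(x)=(x+m)_+$ for integers $m\le0$, and $g_m(x)=(-x-m)_+$ for $m\ge1$. For $t\in[0,1]$, define
$$\Lambda(t)=\inf_y\Big\{ty+\sum_{m\in\mathbb Z}\mathbb E\,g_m(D-y)\Big\}.$$

**Lemma 5 (Local formula).** *Fix $\tau>0$ and $\rho_0>0$. Uniformly for $\rho\le\rho_0$ and $\theta(n)\in[\tau,1-\tau]^2$, as $n\to\infty$,*
$$f(\mathbf 1+v)-f(\mathbf 1)=\frac{A_1}{\sqrt{nw}}\big[\Lambda(\theta_1)-r\Lambda(\theta_2)+o(1)\,\rho\big].$$

*Proof.* Constants here may depend on $\tau$ and $\rho_0$. Fix a level and drop its index. Put $\pi_m=\mathbb P[S=k+m]/\mathbb P[S=k]$. In the definition of CVaR, take $x=k+y$ and condition on $S$. For $m\ge1$, use $(m+a)_+=m+a+g_m(a)$. This gives the exact identity
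$$\operatorname{CVaR}_\sigma((\mathbf 1+v)\cdot X)-\operatorname{CVaR}_\sigma(S)=\frac{\mathbb P[S=k]}\sigma\,\inf_y\Big\{\theta y+\sum_m\pi_m\,\mathbb E\,g_m(D_{k+m}-y)\Big\},$$
where terms with $k+m\notin[0,n]$ are zero.

Each $g_m$ is 1-Lipschitz, with $0\le g_m(x)\le(|x|-|m|)_+$. So for $|y|=O(\rho)$, the fourth-moment bound in (12) gives
$$\mathbb E\,g_m(D_l-y)=O\big(\rho\,(1+|m|)^{-3}\big)\quad\text{for all }l,m.\tag{13}$$
The $\pi_m$ are uniformly bounded. Hence both the objective above and the one defining $\Lambda(\theta)$ are $O(\rho)$ at $y=0$. Keeping only $m=0$ and applying Jensen's inequality shows that both are at least $\tau|y|$. Both infima may thus be restricted to $|y|=O(\rho)$.

For each fixed $m$, (11) and (12) give $\pi_m\to1$ and $\mathbb E|D_{k+m}-D|=O(n^{-1/4}\rho)$. With the summable bound (13), the two objectives differ by $o(1)\rho$ uniformly on this range. Finally, $\mathbb P[S=k_\nu]/\sigma_\nu\sim A_\nu/\sqrt{nw}$ and $\Lambda(\theta_\nu)=O(\rho)$. Subtracting the two levels proves the lemma. ∎

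*Part (a).* The function $\Lambda$ is concave, being an infimum of affine functions. Keeping only $m=0$ and using $\mathbb ED=0$,
$$\Lambda(t)\ge\inf_y\mathbb E\big[t(y-D)_++(1-t)(D-y)_+\big]\ge\tfrac12\min(t,1-t)\,\mathbb E|D|.$$
Hölder's inequality and (12) give $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}(\mathbb ED^4)^{-1/2}\ge\kappa\rho$ for $v\neq0$. Concavity and nonnegativity on $[0,1]$ give
$$\Lambda(\theta_1)\ge\min\Big\{\frac{\theta_1}{\theta_2},\frac{1-\theta_1}{1-\theta_2}\Big\}\Lambda(\theta_2).$$
On $\mathcal K$, this minimum exceeds $r$ by a fixed amount. By Lemma 5, $f(\mathbf 1+v)>f(\mathbf 1)$ for all large $n$ and $0<\rho\le\rho_0$. Theorem 2 excludes $\rho>\rho_0$ for a suitable $\rho_0$.

*Part (b).* Take $v=\pm\frac12(e_1-\mathbf 1/n)$, so that $\mathbf 1+v\ge0$. Then $D=\pm\frac12(\xi-p')$, where $\xi$ is Bernoulli with mean $p'=\lfloor np\rfloor/n\to p$. The function $ty+\mathbb E(D-y)_+$ is minimized at one of the two values of $D$, and there all terms with $m\ne0$ vanish. For the two signs this gives
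$$\Lambda_-(t)=\tfrac12\min\{tp',\,(1-t)(1-p')\},\qquad\Lambda_+(t)=\Lambda_-(1-t).$$
On a compact subset of $\mathcal R_\pm$, it follows that $\Lambda_\pm(\theta_1)-r\Lambda_\pm(\theta_2)\le-\kappa$ for large $n$, with $\kappa$ depending on the subset. Lemma 5 gives $f(\mathbf 1+v)\le f(\mathbf 1)-\kappa n^{-1/2}$. Since $f(\mathbf 1)=\Theta(\sqrt n)$, we obtain $U^*-U_{\rm sym}\ge\kappa n^{-1/2}$.

*Part (c).* By (11), $\theta_\nu(n)\equiv-x_\nu(n)+o(1)\pmod 1$. A sequence $\alpha n+\beta\sqrt n$ is equidistributed modulo one if $\alpha$ is irrational or $\beta\ne0$. For irrational $\alpha$, this is van der Corput's theorem on sequences whose increments converge to an irrational. For rational $\alpha$, it is Fejér's theorem applied on each residue class [8, Ch. 1].

Suppose first that $p$ or $z_1/z_2$ is irrational. For integers $(a_1,a_2)\ne0$, the sequence $a_1x_1+a_2x_2$ has the form above up to a constant, with $\alpha=(a_1+a_2)p$ and $\beta=(a_1z_1+a_2z_2)\sqrt w$. If $\beta=0$, then $z_1/z_2$ is rational and $a_1+a_2\ne0$, so $\alpha$ is irrational. By Weyl's criterion, $\theta(n)$ is equidistributed in the unit square.

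The region $\mathcal R_0$ has area $1-r$. The regions $\mathcal R_\pm$ are disjoint, and each has area $r(1-p)/2$. Exhausting the three regions by compact polygons and applying (a) and (b) proves all the claims in this case.

Otherwise, $p$ is rational and $z_1/z_2=a_1/a_2$ with coprime $a_1>a_2\ge1$, because $z_1>z_2>0$. Restrict $n$ to multiples of the denominator of $p$. Then
$$\theta(n)\equiv\theta^0+(a_1,a_2)\,t_n+o(1)\pmod 1,$$
where $\theta^0$ is fixed and $t_n=-z_1\sqrt{nw}/a_1$ is equidistributed modulo one. It suffices to show that the closed curve $t\mapsto\theta^0+(a_1,a_2)t$ meets both open sets $\mathcal R_-$ and $\mathcal R_0$.

The curve crosses $\theta_1\equiv0$ at $a_1\ge2$ distinct values of $\theta_2$. Just after a crossing with $\theta_2\not\equiv0$, it lies in $\mathcal R_-$. It also meets the diagonal, since $a_1\ne a_2$. Every diagonal point other than the origin lies in $\mathcal R_0$. If the curve passes through the origin, then $(a_1t,a_2t)\in\mathcal R_0$ for small $t>0$. ∎
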